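\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\begin{center}
{\LARGE A short proof of the central limit theorem for the variable bandwidth kernel density estimator}

\bigskip Claude. Autonomous unpublished manuscript

\bigskip\bigskip\textbf{Abstract}
\end{center}

In this paper we give a short, self-contained proof of the central limit theorem of Nakarmi and Sang \cite{NS} for the plug-in variable bandwidth kernel density estimator. The proof covers every dimension and needs a slightly weaker condition on the pilot bandwidth. We expand the estimator at the mean of the pilot estimator. Second moments then replace the empirical process and $U$-process inequalities, and one Taylor expansion in the two bandwidths gives the whole bias.

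\section{Introduction}

Let $X_1,\dots,X_n$ be independent observations from a density $f$ on $\R^d$, and let $K$ be a symmetric probability density. The classical kernel estimator
\begin{equation}\label{classical}
\hat f(t;h)=\frac1n\sum_{i=1}^nK_h(t-X_i),\qquad K_h(x)=h^{-d}K(x/h),
\end{equation}
has in general a bias of order $h^2$, however smooth $f$ is. Abramson \cite{Ab} discovered that the bias can be reduced, with $K$ still non-negative, by giving $X_i$ a bandwidth proportional to $f^{-1/2}(X_i)$. The resulting order $h^4$ can be lost unless the influence of distant observations is limited; see Terrell and Scott \cite{TS} and Hall, Hu and Marron \cite{HHM}. McKay \cite{Ma,Mb} achieved this by a smooth clipping of the square root,
\[
\alpha(s)=c\,p^{1/2}(s/c^2),
\]
where $c>0$, $p\ge1$, and $p(s)=s$ for $s\ge t_0\ge 1$. Thus $\alpha\ge c$, and $\alpha(s)=s^{1/2}$ for $s\ge t_0c^2$. The \emph{ideal} estimator uses the unknown bandwidths $h/\alpha(f(X_i))$. The \emph{true} estimator replaces $f$ by a pilot estimator (\ref{classical}) computed from the same sample:
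\begin{equation}\label{true}
\hat f(t;h_{1,n},h_{2,n})=\frac1{nh_{2,n}^d}\sum_{i=1}^n\alpha^d(\hat f(X_i;h_{1,n}))\,K\Big(\frac{t-X_i}{h_{2,n}}\,\alpha(\hat f(X_i;h_{1,n}))\Big).
\end{equation}

Since Hall and Marron \cite{HM}, true estimators have been studied by linearizing at the ideal one. They found that the pilot contributes a term as large as the error of the ideal estimator. McKay \cite{Mb} adapted their method to (\ref{true}) for $d<6$. Gin\'e and Sang \cite{GS10,GS13} obtained uniform almost sure rates, in \cite{GS13} for (\ref{true}) and all $d$, by means of Vapnik--\v{C}ervonenkis classes and the exponential inequalities of Talagrand and Major. Nakarmi and Sang \cite[Theorem 5.1]{NS} then proved the central limit theorem for (\ref{true}). Their proof uses the uniform rate of Gin\'e and Guillou \cite{GG} for the pilot, a series of remainder estimates from \cite{GS13}, McKay's expansion of the ideal bias, and an analogous expansion of the second moment. We know of no other proof under their hypotheses.

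The proof below uses none of these results. Its tools are calculus and Lindeberg's theorem, and it rests on two observations.

First, it is better to linearize at the \emph{mean} of the pilot than at $f$. The bias of the pilot then appears in no remainder term. The whole bias is carried by one function of $(h_{1,n},h_{2,n})$, which is $C^4$, even in each variable, and constant when $h_{2,n}=0$. So $h_{1,n}$ can enter its Taylor polynomial only through $h_{1,n}^2h_{2,n}^2$, which is negligible.

Second, the summand in (\ref{true}), as a function of the value of the pilot, has a second derivative with an integrable envelope that is valid for \emph{all} such values. No uniform control of the pilot is needed, only its variance. The linearization then holds in $L^1$, so it applies to the estimator and to its expectation at once.

Several ingredients come from earlier work. The linearization in the pilot is due to \cite{HM}, and the projection to Hoeffding \cite{Ho}. Combining a quadratic remainder with a $V$-statistic is standard for two-step estimators (Newey and McFadden \cite[Section 8]{NM}), and centering at the mean of the first step is also familiar in that literature (see Cattaneo and Jansson \cite{CJ}). The support of $K$ is used to trade powers of the scale for powers of $1/|u|$ in \cite[(17)]{GS10}. The bias formula for a given scale function is due to Hall \cite{Ha}, McKay \cite{Ma,Mb} and Jones, McKay and Hu \cite{JMH}. The substitution in Section \ref{bias} is McKay's, and his expansion, as presented in \cite[Proposition 1]{GS13}, already lets the scale depend on a parameter. That statement needs five derivatives of the scale for an expansion of order four. We differentiate once before substituting, so four suffice, and we obtain the coefficients from a recursion instead of from test functions.

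Section \ref{prelim} reduces the estimator to a sample mean. Sections \ref{bias} and \ref{variance} find the bias and the variance of this mean. Section \ref{central} states and proves the central limit theorem.

\section{Preliminary decomposition}\label{prelim}

We work under the following assumptions, all of which are part of the hypotheses of \cite[Theorem 5.1]{NS}.
\begin{itemize}
\item[(A1)] The density $f$ and its partial derivatives up to order four are bounded and continuous.
\item[(A2)] $K(u)=\Phi(\|u\|^2)$ is a probability density, where $\Phi$ has a bounded second derivative on $[0,\infty)$ and vanishes on $(T,\infty)$.
\item[(A3)] The derivatives of $p$ of orders one to four are bounded and continuous.
\end{itemize}
Fix a point $t$ with $f(t)>t_0c^2$. We write $b=h_{1,n}$, $h=h_{2,n}$ and $R=\sqrt T/c$. The letter $C$ denotes finite constants that do not depend on $n$. Set
\[
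k(u,s)=\alpha^d(s)K(\alpha(s)u),\qquad L(z)=dK(z)+z\cdot\nabla K(z).
\]
Then $k(u,s)=0$ for $\|u\|>R$. With $\alpha=\alpha(s)$ and $z=\alpha u$,
\begin{align}
\partial_sk&=\alpha'\alpha^{d-1}L(z),\label{k1}\\
\partial_s^2k&=\alpha''\alpha^{d-1}L(z)+(\alpha')^2\alpha^{d-2}\big[(d-1)L(z)+z\cdot\nabla L(z)\big].\notag
\end{align}
The functions $1/\alpha$, $\alpha'$, $\alpha''$, $L$ and $\nabla L$ are bounded, and $L(z)=0$ for $\|z\|>\sqrt T$. Hence, for all $s\ge0$ and $u\ne0$,
\begin{equation}\label{envelope}
|\partial_s^2k(u,s)|\le C\alpha^{d-1}I(\alpha\|u\|\le\sqrt T)\le C\|u\|^{1-d}I(\|u\|\le R)=:W(u),
\end{equation}
and $W$ is integrable on $\R^d$.

Split the pilot as $\hat f(x;b)=g_b(x)+\varepsilon(x)$, where
\begin{equation}\label{g}
g_b(x)=\int K(w)f(x+bw)\,dw,\qquad \varepsilon(x)=\frac1n\sum_{j=1}^n[K_b(x-X_j)-g_b(x)].
\end{equation}
Note that $0\le g_b(x)=\E K_b(x-X_1)\le\|f\|_\infty$ and $0\le K_b\le Cb^{-d}$. So, for all $x$ and $y$,
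\begin{equation}\label{pilot}
|K_b(x-y)-g_b(x)|\le Cb^{-d},\qquad \Var K_b(x-X_1)\le Cb^{-d}.
\end{equation}
Define
\begin{align*}
Y(x)&=h^{-d}k\Big(\frac{x-t}h,g_b(x)\Big),&\psi(x)&=h^{-d}\partial_sk\Big(\frac{x-t}h,g_b(x)\Big),\\
H(x,y)&=\psi(x)[K_b(x-y)-g_b(x)],& Z(y)&=\E H(X_1,y).
\end{align*}
Since $\E H(x,X_1)=0$ for every $x$, we have $\E Z(X_1)=0$. We approximate the true estimator by the sample mean
\[
S_n=\frac1n\sum_{i=1}^n[Y(X_i)+Z(X_i)].
\]

\begin{proposition}\label{linear}
If $b=O(h)$ and $nb^d\ge1$, then $\E|\hat f(t;b,h)-S_n|\le C/(nb^d)$.
\end{proposition}

\begin{proof}
Let $\xi_i=(X_i-t)/h$, which has density $h^df(t+hu)$, and let $Q(x,y)=H(x,y)-Z(y)$. Taylor's formula in $s$ and (\ref{envelope}) give
\begin{align*}
\hat f(t;b,h)&=\frac1{nh^d}\sum_{i=1}^nk\big(\xi_i,g_b(X_i)+\varepsilon(X_i)\big)\\
&=\frac1n\sum_{i=1}^n[Y(X_i)+\psi(X_i)\varepsilon(X_i)]+\rho_n
=S_n+\frac1{n^2}\sum_{i,j=1}^nQ(X_i,X_j)+\rho_n,
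\end{align*}
where $|\rho_n|\le(nh^d)^{-1}\sum_iW(\xi_i)\varepsilon^2(X_i)$.

Given $X_1$, the terms with $j\ne1$ in $\varepsilon(X_1)$ are independent and centered. By (\ref{pilot}),
\[
\E[\varepsilon^2(X_1)\mid X_1]\le\frac C{(nb^d)^2}+\frac C{nb^d}\le\frac C{nb^d}.
\]
Since $h^{-d}\E W(\xi_1)\le\|f\|_\infty\int W$, it follows that $\E|\rho_n|\le C/(nb^d)$.

It remains to bound the double sum. As $g_b$ is bounded, (\ref{k1}) gives $|\psi(x)|\le Ch^{-d}I(\|x-t\|\le Rh)$. Thus $\E|\psi(X_1)|\le C$ and $\E\psi^2(X_1)\le Ch^{-d}\le Cb^{-d}$. By (\ref{pilot}), and since $Z(X_2)=\E[H(X_1,X_2)\mid X_2]$,
\[
\E|Q(X_1,X_1)|\le Cb^{-d},\qquad \E Q^2(X_1,X_2)\le\E H^2(X_1,X_2)\le Cb^{-2d}.
\]
Moreover $\E Q(x,X_1)=\E Q(X_1,y)=0$ for all $x$ and $y$. So two off-diagonal terms are orthogonal unless they involve the same pair of indices. Therefore
\[
\E\Big|\sum_{i,j}Q(X_i,X_j)\Big|\le n\,\E|Q(X_1,X_1)|+\big(2n^2\,\E Q^2(X_1,X_2)\big)^{1/2}\le Cnb^{-d}.
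\]
Dividing by $n^2$ completes the proof.
\end{proof}

\section{Bias}\label{bias}

For a multi-index $v$ we use the usual symbols $|v|$, $v!$ and $u^v$, and $D_v$ is the corresponding partial derivative in the space variable. Put
\[
\tau_v=\int u^vK(u)\,du,\qquad B_t=\sum_{|v|=4}\frac{\tau_v}{v!}D_v(1/f)(t).
\]

\begin{proposition}\label{mean}
There is a constant $B_t'$ such that, as $h,b\to0$,
\[
\E S_n=f(t)+B_th^4+B_t'h^2b^2+o(h^4+b^4).
\]
\end{proposition}

\begin{proof}
Formula (\ref{g}) defines $g_b(x)$ for all real $b$. This function is $C^4$ in $(x,b)$ and even in $b$, and $g_0=f$. For $\theta=(x,h,b)\in\R^{d+2}$ let
\[
J_v(\theta)=\int u^vf(x+hu)\,a^dK(au)\,du,\qquad a=a(\theta,u)=\alpha(g_b(x+hu)).
\]
The integrand is $C^1$ and vanishes for $\|u\|>R$, and $\E S_n=\E Y(X_1)=J_0(t,h,b)$.

We first show that every $J_v$ is $C^4$ for small $|h|$. Differentiate once under the integral sign. Each first partial derivative of $J_v$ is then a sum of two integrals of the form
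\begin{equation}\label{form}
\int A(\theta,u)N(au)\,du,\qquad A\in C^3,\quad N\in\{K,L\}.
\end{equation}
Since $a\ge c$ and $\|\nabla_ua\|\le C|h|$, for small $|h|$ we have $q:=a+u\cdot\nabla_ua>0$ on the ball $\|u\|<2R$. On this ball the map $u\mapsto z=au$ sends each ray from the origin into itself, with radial derivative $q$, and its Jacobian determinant is $a^{d-1}q>0$. So it is injective, and its image contains the ball $\|z\|<2\sqrt T$ because $a\ge c$. By the inverse function theorem, applied to $(\theta,u)\mapsto(\theta,z)$, its inverse $u(\theta,z)$ is jointly $C^4$. The integral (\ref{form}) therefore equals
\[
\int_{\|z\|\le\sqrt T}A(\theta,u(\theta,z))\,\det\big(\partial_zu(\theta,z)\big)\,N(z)\,dz,
\]
which is $C^3$ in $\theta$. Hence $J_v$ is $C^4$.

Next we compute derivatives. The integrand of $J_v$ depends on $(x,h)$ only through $x+hu$, and $a$ does not depend on $u$ when $h=0$. With $e_j$ the $j$-th unit multi-index, these two facts give
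\[
\partial_hJ_v=\sum_{j=1}^d\partial_{x_j}J_{v+e_j},\qquad J_v(x,0,b)=\frac{\tau_vf(x)}{\alpha^{|v|}(g_b(x))}.
\]
Applying the first identity $l$ times and then the second, we get
\begin{equation}\label{coeff}
\frac1{l!}\,\partial_h^lJ_0(t,0,b)=\sum_{|v|=l}\frac{\tau_v}{v!}D_v\Big(\frac f{\alpha^l(g_b)}\Big)(t),\qquad0\le l\le4.
\end{equation}

The function $J_0(t,h,b)$ is even in $b$, and also in $h$ (replace $u$ by $-u$). It equals $f(t)$ whenever $h=0$. So its Taylor polynomial of degree four at $h=b=0$ is $f(t)$ plus a linear combination of $h^2$, $h^4$ and $h^2b^2$. Finally, take $b=0$ in (\ref{coeff}). Near $t$ we have $\alpha^2(f)=f$, so $f/\alpha^2(f)=1$ and $f/\alpha^4(f)=1/f$ there. The coefficient of $h^2$ is therefore $0$, and that of $h^4$ is $B_t$.
\end{proof}

\section{Variance}\label{variance}

Let $\mu_0=\int K^2$ and
\begin{equation}\label{sigma}
\sigma_t^2=f^{1+d/2}(t)\int\Big(K(z)+\frac12L(z)\Big)^2dz.
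\end{equation}
Integration by parts gives $\int KL=d\mu_0/2$, and $\alpha(s)=s^{1/2}$ near $s=f(t)$. Expanding the square, we find
\[
\sigma_t^2=\alpha^d(f(t))f(t)\mu_0+f^3(t)\frac{[(\alpha^d)'(f(t))]^2}{d^2\alpha^d(f(t))}\int L^2+f^2(t)(\alpha^d)'(f(t))\mu_0>0.
\]
This is the variance in \cite[Theorem 5.1]{NS}. (That statement displays $L$ in its form for $d=1$. The function defined in Section 2 of \cite{NS}, and used in the proof there, is the present $L$.)

\begin{proposition}\label{var}
Suppose that $h\to0$ and $b/h\to0$. Then there are uniformly bounded functions $G_n$ such that, with $\xi_i=(X_i-t)/h$,
\begin{equation}\label{rep}
S_n-\E S_n=\frac1{nh^d}\sum_{i=1}^n[G_n(\xi_i)-\E G_n(\xi_i)].
\end{equation}
Moreover, $nh^d\Var S_n\to\sigma_t^2$.
\end{proposition}

\begin{proof}
Up to an additive constant, $Z(y)$ equals $\int K(w)(\psi f)(y+bw)\,dw$. So (\ref{rep}) holds with
\begin{equation}\label{Gn}
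G_n(u)=k(u,g_b(t+hu))+\int K(w)\,\Psi_n\Big(u+\frac bhw\Big)dw,
\end{equation}
where $\Psi_n(u)=f(t+hu)\,\partial_sk(u,g_b(t+hu))$. The $G_n$ are uniformly bounded and vanish outside a fixed ball. By continuity, dominated convergence and (\ref{k1}), they converge pointwise to
\[
G(u)=k(u,f(t))+f(t)\,\partial_sk(u,f(t))=f^{d/2}(t)\Big(K+\frac12L\Big)\big(f^{1/2}(t)u\big).
\]
Dominated convergence now shows that
\[
nh^d\Var S_n=\int G_n^2(u)f(t+hu)\,du-h^d\Big(\int G_n(u)f(t+hu)\,du\Big)^2
\]
tends to $f(t)\int G^2=\sigma_t^2$.
\end{proof}

\section{Central limit theorem}\label{central}

\subsection{Central limit theorem for the sample mean}

Suppose that $h\to0$, $b/h\to0$ and $nh^d\to\infty$. By Proposition \ref{var}, $\sqrt{nh^d}\,(S_n-\E S_n)$ is a sum of independent centered variables bounded by $C(nh^d)^{-1/2}\to0$, and its variance tends to $\sigma_t^2$. Lindeberg's condition therefore holds, and
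\begin{equation}\label{cltS}
\sqrt{nh^d}\,(S_n-\E S_n)\xrightarrow{D}N(0,\sigma_t^2).
\end{equation}

\subsection{Central limit theorem for the true estimator}

\begin{theorem}\label{main}
Assume (A1)--(A3), and let $f(t)>t_0c^2$. Let $h_{2,n}=c_2n^{-1/(8+d)}$ with $c_2>0$, and suppose that
\begin{equation}\label{band}
h_{1,n}/h_{2,n}\to0,\qquad nh_{1,n}^dh_{2,n}^4\to\infty.
\end{equation}
Then, with $\sigma_t^2$ as in (\ref{sigma}),
\begin{equation}\label{clt1}
\sqrt{nh_{2,n}^d}\,\big[\hat f(t;h_{1,n},h_{2,n})-\E\hat f(t;h_{1,n},h_{2,n})\big]\xrightarrow{D}N(0,\sigma_t^2)
\end{equation}
and
\begin{equation}\label{clt2}
\sqrt{nh_{2,n}^d}\,\big[\hat f(t;h_{1,n},h_{2,n})-f(t)\big]\xrightarrow{D}N\Big(c_2^{(d+8)/2}\sum_{|v|=4}\frac{\tau_v}{v!}D_v(1/f)(t),\ \sigma_t^2\Big).
\end{equation}
\end{theorem}

\begin{proof}
We have $\sqrt{nh^d}=c_2^{(d+8)/2}h^{-4}$. By Proposition \ref{linear} and (\ref{band}),
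\[
\sqrt{nh^d}\;\E|\hat f(t;b,h)-S_n|\le\frac C{nb^dh^4}\to0.
\]
So in (\ref{cltS}) we may replace $S_n$ by $\hat f(t;b,h)$, and we may also replace $\E S_n$ by $\E\hat f(t;b,h)$. Making both replacements gives (\ref{clt1}). Making only the first gives (\ref{clt2}), because $\sqrt{nh^d}\,(\E S_n-f(t))\to c_2^{(d+8)/2}B_t$ by Proposition \ref{mean} and $b=o(h)$.
\end{proof}

Theorem \ref{main} contains Theorem 5.1 of \cite{NS}. The points considered there belong to ${\cal D}_r=\{t:f(t)>r>t_0c^2,\ \|t\|<1/r\}$, and the pilot bandwidth satisfies
\[
\sqrt{\frac{\log h_{1,n}^{-1}}{nh_{1,n}^d}}+h_{1,n}^2=o(h_{2,n}^2).
\]
This says that $h_{1,n}/h_{2,n}\to0$ and $nh_{1,n}^dh_{2,n}^4/\log h_{1,n}^{-1}\to\infty$, which implies (\ref{band}).

The same proof covers bandwidths of equal order. Replace (\ref{band}) by $b/h\to\lambda\in(0,\infty)$. Then $nb^dh^4\to\infty$ automatically, and Propositions \ref{linear} and \ref{mean} apply as stated. The only change is that the shift $bw/h$ in (\ref{Gn}) tends to $\lambda w$. Hence (\ref{clt1}) and (\ref{clt2}) hold with variance
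\[
f^{1+d/2}(t)\int\Big(K+\frac12K_{\lambda\sqrt{f(t)}}*L\Big)^2,
\]
and the mean in (\ref{clt2}) becomes $c_2^{(d+8)/2}(B_t+\lambda^2B_t')$. To find $B_t'$, let $\tau=\int u_1^2K(u)\,du$ and let $\Delta$ be the Laplacian. For $l=2$ and small $b$, the right side of (\ref{coeff}) is $\frac\tau2\Delta(f/g_b)(t)$. At $b=0$ we have $\partial_bg_b=0$ and $\partial_b^2g_b=\tau\Delta f$, so $B_t'=-\frac{\tau^2}4\Delta(\Delta f/f)(t)$. For related mean squared error formulas in dimension one, see Jones and Signorini \cite{JS}.

\begin{thebibliography}{99}

\bibitem{Ab} Abramson, I. (1982). On bandwidth variation in kernel estimates---a square root law. \emph{Ann. Statist.} \textbf{10}, 1217--1223.

\bibitem{CJ} Cattaneo, M. D. and Jansson, M. (2018). Kernel-based semiparametric estimators: small bandwidth asymptotics and bootstrap consistency. \emph{Econometrica} \textbf{86}, 955--995.

\bibitem{GG} Gin\'e, E. and Guillou, A. (2002). Rates of strong uniform consistency for multivariate kernel density estimators. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} \textbf{38}, 907--921.

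\bibitem{GS10} Gin\'e, E. and Sang, H. (2010). Uniform asymptotics for kernel density estimators with variable bandwidths. \emph{J. Nonparametr. Stat.} \textbf{22}, 773--795. Numbering as in arXiv:1007.4350.

\bibitem{GS13} Gin\'e, E. and Sang, H. (2013). On the estimation of smooth densities by strict probability densities at optimal rates in sup-norm. \emph{IMS Collections} \textbf{9}, 128--149. Numbering as in arXiv:1006.0971.

\bibitem{Ha} Hall, P. (1990). On the bias of variable bandwidth curve estimators. \emph{Biometrika} \textbf{77}, 529--535.

\bibitem{HHM} Hall, P., Hu, T. C. and Marron, J. S. (1995). Improved variable window kernel estimates of probability densities. \emph{Ann. Statist.} \textbf{23}, 1--10.

\bibitem{HM} Hall, P. and Marron, J. S. (1988). Variable window width kernel estimates of probability densities. \emph{Probab. Theory Related Fields} \textbf{80}, 37--49.

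\bibitem{Ho} Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. \emph{Ann. Math. Statist.} \textbf{19}, 293--325.

\bibitem{JMH} Jones, M. C., McKay, I. J. and Hu, T. C. (1994). Variable location and scale kernel density estimation. \emph{Ann. Inst. Statist. Math.} \textbf{46}, 521--535.

\bibitem{JS} Jones, M. C. and Signorini, D. F. (1997). A comparison of higher-order bias kernel density estimators. \emph{J. Amer. Statist. Assoc.} \textbf{92}, 1063--1073.

\bibitem{Ma} McKay, I. J. (1993). A note on bias reduction in variable-kernel density estimates. \emph{Canad. J. Statist.} \textbf{21}, 367--375.

\bibitem{Mb} McKay, I. J. (1993). \emph{Variable kernel methods in density estimation}. Ph.D. thesis, Queen's University.

\bibitem{NS} Nakarmi, J. and Sang, H. (2017). Central limit theorem for the variable bandwidth kernel density estimators. arXiv:1712.00541.

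\bibitem{NM} Newey, W. K. and McFadden, D. (1994). Large sample estimation and hypothesis testing. In \emph{Handbook of Econometrics}, Vol. 4, 2111--2245. North-Holland, Amsterdam.

\bibitem{TS} Terrell, G. R. and Scott, D. W. (1992). Variable kernel density estimation. \emph{Ann. Statist.} \textbf{20}, 1236--1265.

\end{thebibliography}

\end{document}
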